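# Soft Interval Constraints: Matching the Optimal $k$-Machine Cost with $O(k^2)$ Machines of Each Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine minimization, every job must run without interruption inside its time window. Chuzhoy, Guha, Khanna and Naor showed how to schedule on $O(k^2)$ machines any set of jobs that fits on $k$. Their method limits the use of intervals that cover the windows of other jobs. We ask what remains of this result when windows are *soft*: each job has an explicitly listed chain of nested windows, and it pays for the smallest one that contains it. Covering a window may then be permitted, at a price.

We show that the bound survives, with no loss in cost. We give a deterministic polynomial-time algorithm that uses $O(k^2)$ unit-speed machines and pays at most the optimal cost for $k$ identical machines. For $k$ unrelated machines with machine-independent windows, $O(k^2)$ copies of each machine suffice. In particular, a constant number of machines suffices to match the optimal weighted throughput of a single machine. Under a standard complexity assumption, this is impossible when each job has an arbitrary list of intervals. We also show that for every fixed $k$, the optimal cost for $k$ identical machines cannot be matched in polynomial time on $2k-1$ machines unless P = NP.

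## 1 Introduction

We study non-preemptive scheduling of jobs whose interval constraints can be relaxed at a price. There are $n$ jobs. Job $j$ has a processing time $p_j$ and an explicitly listed chain of *windows* $W_j^1\subset W_j^2\subset\cdots$, with costs $0\le c_j^1\le c_j^2\le\cdots$. Its largest window is called *hard*. The job must run in an interval of length $p_j$ inside its hard window, and it pays the cost of the smallest window containing that interval. Jobs on the same machine may not overlap. Input times are integers written in binary. We write $N$ for the total number of windows and $\mathtt{OPT}$ for the minimum total cost on $k$ machines.

The model has three familiar special cases.

- With one window per job, it is the feasibility problem behind *continuous machine minimization*.
- With a window of cost zero inside a very long window of cost $w_j$, it is *weighted throughput maximization*.
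- With many windows, it captures any cost that is unimodal in the start time, such as weighted tardiness or earliness–tardiness penalties.

We also allow the $k$ machines to come in $q$ *types*, with $m=k/q$ machines of each type. Job $j$ then takes time $p_{ij}$, possibly infinite, on type $i$. Its windows and costs do not depend on the type. Identical machines are the case $q=1$, and unrelated machines are the case $q=k$.

With one window per job, feasibility is strongly NP-hard already for $k=1$ [9]. Chuzhoy, Guha, Khanna and Naor [7] schedule on $O(k^2)$ machines every instance that is feasible on $k$ identical machines. This gives an $O(\sqrt{\log n/\log\log n})$-approximation for machine minimization, which Yaw [16] recently improved to $O((\log n/\log\log n)^{1/3})$. An earlier claim of a constant factor was withdrawn [6]. In the *discrete* version, each job has an arbitrary list of intervals. There, $\Omega(\log\log n)$ machines are needed even for $k=1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [8].

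The starting point of [7] is that, on one machine, an interval covering another job's window is *forbidden*. Once jobs may leave their windows, such an interval may well belong to an optimal schedule. This suggests the following question. Does a bounded number of machines still suffice when covering a window has a price, and how much of the cost must be given up?

The closest earlier work with costs relies on faster machines. For one machine, Bansal et al. [2] use constant speed to match the optimal throughput and to obtain constant approximations for several min-sum objectives. For weighted tardiness they use both extra speed and extra machines. Im et al. [10] obtain quasi-polynomial approximation schemes at speed $1+\varepsilon$. At unit speed, Phillips et al. [13] treat flow time with logarithmically more machines. Without augmentation, unweighted throughput has a $(12/11+\varepsilon)$-approximation [5], following [1]. We know of no earlier unit-speed algorithm that matches the optimal single-machine throughput on a constant number of machines.

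**Results and Techniques:** Our main result is a deterministic polynomial-time algorithm that, on any instance feasible for $k$ machines, finds a schedule of cost at most $\mathtt{OPT}$ using $O(k^2)$ machines of each type. Thus the bound of [7] extends to soft windows and to unrelated machines, and no cost is given up. For one window per job on identical machines, we recover the bound of [7] and do not improve on [16].

The authors of [7] observed that their separation between the continuous and discrete versions had no known counterpart for throughput. Our result provides one under machine augmentation. Matching the optimal single-machine throughput takes $O(1)$ machines in the continuous version. By [8], and under the assumption above, it takes $\Omega(\log\log n)$ machines in the discrete version.

The algorithm has three ingredients.

1. We replace the dynamic program of [7] by a single linear program. It holds a separate fractional schedule for each time interval and each possible supply of machines still free there. Its solution determines a price for covering each interval.
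2. We round by a first-fit rule that chooses cheap intervals. Every job left over has most of its fractional schedule blocked on *each* first-fit machine. We can therefore recurse inside the intervals of whichever machine is cheapest. The prices paid then decrease geometrically with the depth of the recursion, and the cost is within a factor 4 of the relaxation.
3. With $O(k)$ further machines of each type, we remove the factor 4.

**Organization:** Section 2 presents the relaxation, and Section 3 rounds it. Section 4 shows that the single-machine inequalities of [7] are too weak for soft windows, and that $2k-1$ machines are not enough unless P = NP. The Appendix deals with running time.

## 2 Linear Programming Formulations

All intervals are closed. Two intervals *overlap* if their interiors meet. We write $I\prec T$ if $I$ lies in the interior of $T$. The *load* of a weighted set of intervals is the maximum, over times $t$, of the total weight of the intervals having $t$ in their interior. An unweighted set of load $L$ can be run on $L$ machines.

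A *placement* $a$ consists of a job $j$, a type $i$, and an interval $I_a$ of length $p_{ij}$ inside the hard window of $j$. We regard each window as belonging to its job. A window is *hit* if its job runs inside it, and *missed* otherwise. Give the window $W_j^\ell$ the weight $w(W_j^\ell)=c_j^{\ell+1}-c_j^\ell$, and give hard windows weight zero. The cost of a schedule is then $c_0=\sum_j c_j^1$ plus the weight of the missed windows.

**Note:** We assume that some $k$-machine schedule of cost at most $\mathtt{OPT}$ uses only placements from a known set of polynomial size. Our variables range over this set. The Appendix shows that the assumption holds after tripling $m$, which affects only the constants.

The natural relaxation has a variable $x(a)\ge0$ for each placement. Let $x(W)$ be the total value of the placements of the job of $W$ that lie inside $W$, and put $\delta(W)=1-x(W)$. The program (LP1) is

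$$\min\ c_0+\sum_W w(W)\,\delta(W)$$

subject to

$$\sum_{a\text{ of job }j}x(a)=1\qquad\forall j \tag{1}$$

$$\sum_{a\text{ of type }i:\ t\in\operatorname{int}I_a}x(a)\le m\qquad\forall i,t. \tag{2}$$

By (1), every hard window has $\delta(W)=0$.

For $k=1$, the program is strengthened in [7] by the inequalities

$$x(a)+\sum_{a'\text{ of job }j':\ I_{a'}\subseteq I_a}x(a')\le1 \tag{3}$$

for every placement $a$ and every other job $j'$. With soft windows these are too weak, because a job can spread itself thinly over many intervals (see Section 4). We need to add up all the ways of covering a window:

$$\sum_{a:\ W\prec I_a}x(a)\le\delta(W). \tag{4}$$

For $k>1$, covering a window takes away only one machine, and we must describe what the remaining machines do. A *state* is a pair $\sigma=(T,h)$, where $T$ is an interval and $h\in\{0,\dots,m\}^q$ counts the remaining machines of each type. Write $|h|=\sum_i h_i$. The *root* state is $\rho=(T_0,(m,\dots,m))$, where $T_0$ has all windows in its interior. In every other state, $|h|<k$ and $T$ is the interval of some placement.

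A placement $a$ of type $i$ is *available* in $\sigma=(T,h)$ if $I_a\prec T$ and $h_i\ge1$. It leads to the state
$$\sigma^a=(I_a,\ h-e_i),$$
where $e_i$ is the $i$th unit vector.

Each state $\sigma$ has a variable $z_\sigma\ge0$, and a variable $x_\sigma(a)\ge0$ for each available placement. These are conditional variables in the spirit of Sherali and Adams [15], except that a state remembers only the innermost covering interval. We set $z_\rho=1$ and $x_\rho=x$, and define $x_\sigma(W)$ like $x(W)$. The program (LP2) adds the following constraints to (LP1), where $\sigma=(T,h)$ throughout:

$$\sum_{a\text{ of job }j}x_\sigma(a)\le z_\sigma\qquad\forall\sigma,j \tag{5}$$

$$\sum_{a\text{ of type }i:\ t\in\operatorname{int}I_a}x_\sigma(a)\le h_i z_\sigma\qquad\forall\sigma,i,t \tag{6}$$

$$z_\tau=\sum_{\sigma,a:\ \sigma^a=\tau}\frac{x_\sigma(a)}{|h|}\qquad\forall\tau\ne\rho \tag{7}$$

$$\sum_{\sigma:\ |h|=r,\ W\prec T}\bigl(z_\sigma-x_\sigma(W)\bigr)\le\delta(W)\qquad\forall W,\ 0\le r\le k. \tag{8}$$

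For $k=1$, Constraint (8) with $r=0$ is exactly (4). The size of (LP2) is $(m+1)^q$ times a polynomial, and $(m+1)^q\le2^k$.

**Claim 1** *If the instance is feasible on $k$ machines, then (LP2) has a solution of value at most $\mathtt{OPT}$.*

**Proof:** Fix a schedule as in the Note, and remove its machines one at a time in uniformly random order. Let $S_r$ be the set of remaining machines when $r$ are left. Declare the root *active*. Suppose $\sigma=(T,h)$ is active, $|h|=r$, and the machine removed from $S_r$ runs a placement $a$ with $I_a\prec T$. Then declare $\sigma^a$ active.

Let $Z_\sigma$ indicate that $\sigma$ is active. For $a$ available in $\sigma$, let $X_\sigma(a)$ indicate that $\sigma$ is active and a machine of $S_{|h|}$ runs $a$. We take $z_\sigma$ and $x_\sigma(a)$ to be the expectations of these indicators. The root variables describe the fixed schedule, so (1), (2) and the bound on the value hold. Constraints (5) and (6) hold for every order.

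For a fixed $r<k$, the intervals of the active states with $|h|=r$ are run by one machine, so they do not overlap. Hence each active $\tau\ne\rho$ arises from exactly one pair $(\sigma,a)$. The first $k-|h|$ removals determine $X_\sigma(a)$. If it equals 1, the machine running $a$ is removed next with probability $1/|h|$. This proves (7).

For (8), at most one active state with $|h|=r$ has $W\prec T$. Each machine removed so far runs a job whose interval contains $T$. So if $W$ is hit, its job runs on a machine of $S_r$, and $X_\sigma(W)=1$. Thus (8) also holds for every order. □

## 3 The Rounding Procedure

The rounding has two stages. The first schedules all the jobs and loses a constant factor in the cost. The second recovers that factor.

**Theorem 1** *Given a feasible solution to (LP2) and weights $u(W)\ge0$, we can schedule all jobs on $O(k^2)$ machines of each type so that*
$$\sum_{W\text{ missed}}u(W)\le4\sum_W u(W)\,\delta(W).$$
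*The running time is polynomial in the size of the solution and the weights.*

**Theorem 2** *Suppose we are given a feasible solution to (LP1) and a schedule of all jobs satisfying*
$$\sum_{W\text{ missed},\ \delta(W)\le1/2}w(W)\le4\sum_{W:\ \delta(W)\le1/2}w(W)\,\delta(W).$$
*Using $3(k+1)$ more machines of each type, we can find in polynomial time a schedule of cost at most $c_0+\sum_Ww(W)\delta(W)$.*

We first derive the main result and its consequences.

**Theorem 3** *There is a deterministic polynomial-time algorithm that, given an instance feasible on $k$ machines divided evenly into types, finds a schedule of cost at most $\mathtt{OPT}$ on $O(k^2)$ machines of each type.*

**Proof:** Solve (LP2). Apply Theorem 1 with $u(W)=w(W)$ if $\delta(W)\le1/2$ and $u(W)=0$ otherwise, and then apply Theorem 2. By Claim 1 the cost is at most $\mathtt{OPT}$. This takes polynomial time if $q=1$ or $k\le\log_2N$. For larger $k$, the Appendix supplies the input to Theorem 2 directly from (LP1), on $O(k)$ machines of each type. □

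Start times can be made integral. Keep the order of the jobs on each machine, and start each job as early as its predecessor and its smallest hit window permit.

**Corollary 1** *Given weighted jobs with release dates and deadlines, we can find in polynomial time a schedule on $O(k^2)$ machines of each type whose throughput is at least the optimal throughput on $k$ machines.*

**Proof:** Discard jobs that have no finite processing time. Give each remaining job its own window at cost zero, and a common hard window at a cost equal to its weight. Make the hard window long enough to run all jobs after the last deadline. The optimal cost is then the total weight minus the optimal throughput. □

**Corollary 2** *Let the machines be identical. Suppose each job has a nonnegative integer cost function on a range of integer start times, which is computable in polynomial time, nonincreasing up to a given time, and nondecreasing afterwards. If the instance is feasible on $k$ machines, we can find a schedule of cost at most $(1+\varepsilon)\mathtt{OPT}$ on $O(k^2)$ machines, in time polynomial in the input size and $1/\varepsilon$. The number of machines does not depend on $\varepsilon$.*

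**Proof:** Round every positive cost up to a power of $1+\varepsilon$. The sublevel sets of the rounded costs define polynomially many nested windows, which can be found by binary search. Apply Theorem 3. □

### 3.1 Proof of Theorem 1

A *fractional schedule* of a set of jobs assigns nonnegative values $y(a)$ to their placements, summing to 1 for each job. It *uses* the placements of positive value. A placement with $I_a\subseteq W$ is *central* in $W$ if $I_a$ is at distance at least $8|I_a|$ from both endpoints of $W$. Otherwise it is *marginal* in $W$.

We need three lemmas, each concerning a single machine type. They are proved in Section 3.1.1.

**Lemma 1** *Suppose each job $j$ has an interval $W_j$, and a fractional schedule of load at most $L$ uses only placements that are marginal in these intervals. Then we can run every job inside its $W_j$ on at most $32L$ machines.*

**Lemma 2** *Let $y$ be a fractional schedule, let each placement $a$ that it uses have a price $\pi_a\ge0$, and let $K$ be a positive integer. We can run some of the jobs on $K$ machines, in placements used by $y$, and select non-overlapping placements among these, called* blocks, *such that:*

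1. *the blocks have total price at most $\frac2K\sum_a y(a)\pi_a$;*
2. *every job not run has $y$-value more than $1/2$ on placements that overlap a block at least as long as themselves.*

**Lemma 3** *Suppose we have non-overlapping blocks, each containing at most three designated points called* anchors, *and each job $j$ has an interval $V_j$. Let $y$ be a fractional schedule of load at most $L$. Suppose every placement of $j$ used by $y$ is central in $V_j$ and overlaps a block that has length at least $p_j$ and has an anchor in $V_j$. Then we can run every job inside the intersection of its $V_j$ with some block, on at most $80L+12$ machines.*

Consider only states with $z_\sigma>0$, and put $\bar x_\sigma=x_\sigma/z_\sigma$. By (7), $x_\sigma(a)>0$ implies $z_{\sigma^a}>0$. Define the *price* of $\sigma=(T,h)$, by induction on $|h|$, as

$$\pi(\sigma)=2\sum_{W\prec T}u(W)\bigl(1-\bar x_\sigma(W)\bigr)+\frac1{2|h|}\sum_a\bar x_\sigma(a)\,\pi(\sigma^a). \tag{9}$$

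The second term is absent when $|h|=0$. All summands are nonnegative by (5).

**Claim 2** $\pi(\rho)\le4\Delta$, *where* $\Delta=\sum_Wu(W)\delta(W)$.

**Proof:** Let $\Pi_r$ be the sum of $z_\sigma\pi(\sigma)$ over the states with $|h|=r$, and let $\Pi_{-1}=0$. Multiply (9) by $z_\sigma$ and sum over these states. By (8), the first terms contribute at most $2\Delta$. By (7), the second terms contribute $\Pi_{r-1}/2$. So $\Pi_r\le2\Delta+\Pi_{r-1}/2$, and hence $\pi(\rho)=\Pi_k\le4\Delta$. □

The following procedure schedules some of the jobs it receives and hands the others back to its caller. The choice of $W_j$ is filtering in the sense of Lin and Vitter [12]. Step 4 is the greedy partition of [7], applied to the blocks.

> PROCEDURE ROUND
>
> **Input:** A state $\sigma=(T,h)$ with $z_\sigma>0$, an interval $U\subseteq T$, and a set $J'$ of jobs.
>
> Call a window $W$ *local* if $W\prec U$, and *heavy* if it is local and $\bar x_\sigma(W)\ge1/2$. Return unscheduled the jobs of $J'$ that have no heavy window. For each other job $j$, let $W_j$ be its smallest heavy window. Give placement $a$ the price $\pi(\sigma^a)$.
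>
> 1. Divide the placements of $j$ inside $W_j$ into $2q$ classes, by type and by whether they are central in $W_j$. Among the classes of $\bar x_\sigma$-value at least $1/(8q)$, choose one of least $\bar x_\sigma$-weighted average price. For each job, let $y$ be $\bar x_\sigma$ restricted to its chosen class and rescaled to sum to 1.
> 2. For each type, schedule the jobs that chose a marginal class by Lemma 1.
> 3. For each type, apply Lemma 2 with $K=16k$ to the jobs that chose a central class. Let $R$ be the set of jobs, of all types, that Lemma 2 does not run.
> 4. Sweep the blocks of all types from left to right. At time $t$, among the blocks $[s,s']$ with $s\le t<s'$, choose one with $s'$ largest. Create the *piece* $P=[t,s']$, call the chosen block $b(P)$, and move to $s'$. If there is no such block, move to the next left endpoint of a block.
> 5. For each piece $P$, call ROUND with state $\sigma^{b(P)}$, interval $P$, and jobs $\{j\in R:W_j\prec P\}$.
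> 6. For each $j\in R$ still unscheduled, let $V_j$ be its smallest window that contains $W_j$ and lies in the interior of no piece. For each type, schedule these jobs by Lemma 3. The anchors of a block are its endpoints and any piece endpoint in its interior.

Each recursive call uses the fractional schedule of its own state. In particular, we never assume that a solution stays feasible for a smaller program when restricted to a subinterval, which is the error described in [6].

We record three facts.

**(F1)** *A local hard window is heavy.* For such a window, the right side of (8) is zero and the terms on the left are nonnegative. So $\bar x_\sigma(W)=1$.

**(F2)** *The pieces do not overlap, they cover the blocks, and distinct pieces have distinct blocks $b(P)$. Each block has at most one piece endpoint in its interior.* The first sentence is immediate. If a piece endpoint $t$ is interior to a block, then a piece starts at $t$ and reaches at least the right end of that block.

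**(F3)** *The load of $y$ on each type is at most $8k$, and the blocks have total price at most $\frac1{2k}\sum_a\bar x_\sigma(a)\pi(\sigma^a)$.* We have $y\le8q\,\bar x_\sigma$, so (6) bounds the load by $8qm=8k$. The classes eligible in Step 1 have total value at least $\frac12-\frac{2q}{8q}=\frac14$ for each job. Therefore $\sum_a y(a)\pi(\sigma^a)\le4\sum_a\bar x_\sigma(a)\pi(\sigma^a)$, and Lemma 2 gives the bound on the price.

We say that a call *misses* a window if it does not run the job inside that window. This includes the case where the job is returned.

**Claim 3** *Every call of* PROCEDURE ROUND *is well defined and has the following properties.*

*(a) It schedules exactly the jobs of $J'$ that have a heavy window. It runs them inside $U$, on at most $1600k|h|$ machines of each type.*

*(b) Each scheduled job runs inside its hard window and inside each of its non-local windows.*

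*(c) The local windows of $J'$ that it misses have total $u$-weight at most $\pi(\sigma)$.*

**Proof:** We use induction on $|h|$. If $|h|=0$, no placement is available and no window is heavy. Nothing is scheduled, and (c) follows from (9). Assume $|h|>0$.

We first check Step 6. If $W_j$ lies in the interior of no piece, then $V_j=W_j$. Otherwise $W_j\prec P$ for some piece $P$, and the call for $P$ returned $j$. By (F1) and (a) for that call, the hard window of $j$ is not in the interior of $P$. It overlaps $P$, so it is not in the interior of any other piece either. Thus $V_j$ exists.

Restrict $y$ to the placements described in part 2 of Lemma 2, and rescale. This gives a fractional schedule of the remaining jobs, of load at most $16k$ on each type. Its placements are central in $W_j$, and so also in $V_j$. Suppose one of them overlaps a block $B$, so that $V_j$ overlaps $B$. Either $V_j$ contains an endpoint of $B$, or $V_j\prec B$. In the second case $V_j$ is covered by pieces but lies in the interior of none, so it contains a piece endpoint interior to $B$. In both cases it contains an anchor of $B$. By (F2) a block has at most three anchors, so Lemma 3 applies.

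For (a), all the windows $W_j$ lie in $U$, and hence so do the blocks and the pieces. Steps 2, 3 and 6 use at most $256k+16k+(1280k+12)\le1600k$ machines of each type. The pieces do not overlap, so the recursive calls can share another $1600k(|h|-1)$ machines of each type.

For (b) and (c), we prove the following statement.

> (∗) If the call misses a window $W\supseteq W_j$ of job $j$, then $j$ was passed to the call for a piece $P$ with $W\prec P$, and that call misses $W$.

A job that is not passed to a recursive call runs inside $W_j$. So $j$ was passed to the call for some piece $P$. Suppose $W\not\prec P$. If that call schedules $j$, it does so inside $W$, by (b). If it returns $j$, then $V_j\subseteq W$, and Step 6 runs $j$ inside $W$. Both cases contradict the assumption, so $W\prec P$. The call for $P$ misses $W$, since we keep its schedule. This proves (∗).

A non-local window of a scheduled job contains $W_j$ and lies in the interior of no piece. By (∗) it is hit. The hard window also contains $W_j$. If it were missed, (∗) would make it local in a recursive call that receives $j$ and misses it. This contradicts (F1), (a) and (b) for that call. So (b) holds.

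For (c), a local window that is not heavy satisfies $1<2(1-\bar x_\sigma(W))$. The total weight of these windows is therefore at most the first term of (9). A heavy window of $j$ contains $W_j$. By (∗) and induction, the missed heavy windows have weight at most $\sum_P\pi(\sigma^{b(P)})$. By (F2), (F3) and $|h|\le k$, this is at most the second term of (9). □

To prove Theorem 1, call ROUND with the root state, the interval $T_0$ and all the jobs. Every window is local, so by (F1) every job is scheduled. By Claims 2 and 3, at most $1600k^2$ machines of each type are used, and the missed weight is at most $4\Delta$. Each recursive call corresponds to a different job scheduled in Step 3, so there are at most $n+1$ calls. The prices solve a triangular linear system and can be computed in polynomial time. □

#### 3.1.1 The Schedule

**Proof of Lemma 1:** Let $W_j=[r,d]$ and $p=p_j$. A marginal placement starts in $[r,r+8p)$ or ends in $(d-8p,d]$. So the marginal placements fall into 16 groups, within each of which the start times differ by less than $p$. Choose a group of value at least $1/16$. Run $j$ at a weighted median $s^*$ of the start times in that group.

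Let $s^*<t<s^*+p$, and let $s'$ be the latest start time in the group. If $t>s'$, then $t$ is interior to every interval of the group starting at or after $s^*$. If $t\le s'$, then $t$ is interior to every interval of the group starting at or before $s^*$. In both cases $j$ contributes at least $1/32$ to the fractional load at $t$. The chosen intervals therefore have load at most $32L$. □

**Proof of Lemma 2:** Process the jobs in order of nonincreasing length. Call a placement *free* on a machine if it overlaps no job already on that machine. For job $j$, find the first machine on which its free placements have $y$-value at least $1/2$. Run $j$ there, in the cheapest free placement used by $y$. If there is no such machine, do not run $j$.

The placement chosen for $j$ has price at most $2\sum_{a\text{ of }j}y(a)\pi_a$. So the $K$ machines together carry price at most $2\sum_a y(a)\pi_a$. Let the blocks be the placements on the machine of least total price. This gives part 1.

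A job that is not run failed the test on every machine, including this one. The placements on that machine at the time were at least as long as the job. This gives part 2. □

**Proof of Lemma 3:** Let $I$ be the interval of a placement of $j$ used by $y$. Let $B$ be a block as in the statement, with an anchor $g\in V_j$. We map the placement to a *bin*, which is an interval $D\subseteq V_j\cap B$ of length at least $p_j$.

If $B\subseteq V_j$, let $D=B$. Then $I$ lies in the interval of length $3|D|$ concentric with $D$.

Otherwise an endpoint of $V_j$ is interior to $B$. Since $I$ overlaps $B$ and is central in $V_j$, we have $|V_j\cap B|\ge8p_j$. Let $\ell\ge4p_j$ be the distance from $g$ to the farther endpoint of $V_j\cap B$. Choose the integer $s$ with $2^{s+1}\le\ell<2^{s+2}$. Let $D$ consist of the points on that side of $g$ whose distance from $g$ is between $2^s$ and $2^{s+1}$. Then $|D|=2^s>\ell/4\ge p_j$. Every point of $I$ is within distance $\ell+p_j<5|D|$ of $g$. We identify such a bin by $B$, $g$, the side and $s$.

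In both cases, all placements mapped to a bin $D$ lie in one interval of length at most $10|D|$. Their fractional volume $\sum y(a)|I_a|$ is therefore at most $10L|D|$.

We now use the rounding theorem of Lenstra, Shmoys and Tardos [11]. Given a fractional assignment of jobs to bins, it finds in polynomial time an integral assignment within its support. The volume of each bin grows by at most the largest job fractionally assigned to it. So bin $D$ receives volume at most $(10L+1)|D|$.

Pack these jobs into $D$, opening a new machine whenever the next job does not fit. Any two consecutive machines hold volume more than $|D|$, so at most $20L+3$ machines are opened. Bins defined by the same block and anchor do not overlap, and neither do the blocks. Each time is thus interior to at most four bins, and the total load is at most $80L+12$. □

### 3.2 Proof of Theorem 2

We use a standard rounding for throughput [3]. We include its proof by the fractional local ratio method [4].

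**Lemma 4** *Given a solution to (LP1) and weights $v(W)\ge0$, we can run some of the jobs on one machine of each type so that the windows hit have $v$-weight at least $\frac1{k+1}\sum_Wv(W)(1-\delta(W))$.*

**Proof:** Two placements *conflict* if they belong to the same job, or if they have the same type and overlap. We show that for every set $A$ of placements and all real profits $f(a)$, we can find a set $S\subseteq A$ with no two members in conflict and
$$f(S)\ge\frac1{k+1}\sum_{a\in A}f(a)x(a).$$
The lemma follows by letting $f(a)$ be the $v$-weight of the windows that $a$ hits.

We use induction on $|A|$. Discard the placements of nonpositive profit, and take $S=\emptyset$ if none remain. Let $a_0$ be a placement that ends first. Let $C\subseteq A$ consist of $a_0$ and the placements in conflict with it. The intervals overlapping $I_{a_0}$ share an interior point, so $x(C)\le k+1$ by (1) and (2).

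Subtract $f(a_0)$ from the profits in $C$ to obtain $f'$, and solve the problem for $A\setminus\{a_0\}$ and $f'$. Add $a_0$ if the solution contains no member of $C$. The resulting set $S$ meets $C$, and $f'(a_0)=0$. Hence
$$f(S)\ge f'(S)+f(a_0)\ge\frac{\sum_{a\in A}f'(a)x(a)+f(a_0)x(C)}{k+1}=\frac{\sum_{a\in A}f(a)x(a)}{k+1}.\qquad\square$$

We perform $Q=3(k+1)$ rounds, each adding one machine of each type. For the moment a job may run several times, and a window counts as missed only if all these runs miss it. Put
$$\gamma(W)=1-\frac{1-\delta(W)}{k+1},\qquad \Phi_s=\sum_{W\text{ missed after round }s}w(W)\,\gamma(W)^{Q-s},$$
where round 0 is the given schedule.

In round $s$, apply Lemma 4 with $v(W)=w(W)\gamma(W)^{Q-s}$ for the windows currently missed, and $v(W)=0$ for the others. The windows that remain missed have $v$-weight at most $\sum_Wv(W)\gamma(W)$. This says that $\Phi_s\le\Phi_{s-1}$.

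It remains to bound $\Phi_0$. We have $\gamma(W)^Q\le e^{-3(1-\delta(W))}$. If $\delta(W)\le1/2$, this is less than $1/4$. If $\delta(W)>1/2$, it is at most $\delta(W)$, because $e^{-3t}\le1-t$ for $0\le t\le1/2$. By the hypothesis of the theorem,
$$\Phi_Q\le\Phi_0\le\frac14\cdot4\sum_{\delta(W)\le1/2}w(W)\delta(W)+\sum_{\delta(W)>1/2}w(W)\delta(W)=\sum_Ww(W)\delta(W).$$

Finally, keep for each job one run that lies in its smallest hit window. The windows of a job are nested, so no further window becomes missed. The cost is $c_0+\Phi_Q$. □

## 4 Integrality Gap and Hardness

We first show that Inequality (3), which gives a constant gap for hard windows, does not help when jobs may be rejected. Consider unweighted throughput on one machine. Its natural relaxation maximizes $\sum_a x(a)$ over all placements, subject to (2) and to (1) with "$\le$" in place of equality.

**Theorem 4** *For infinitely many $n$, there is an instance on which this relaxation, together with Inequality (3), has value greater than $n-1$, while running all $n$ jobs requires $\Omega(\log n/\log\log n)$ machines.*

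**Proof:** We use the nested instance of [7] with a different fractional solution. There are $D$ classes of jobs. Jobs in class $i$ have length $\lambda_i=(2D+2)^i$. Their windows have length $(D+1)\lambda_i$ and tile $[0,(D+1)\lambda_D]$, with one job per tile. Thus $n\le(2D+2)^D$.

An interval of a job in class $i+1$ is twice as long as a window in class $i$, so it contains such a window. Every schedule of all the jobs therefore has $D$ nested intervals. It needs $D=\Omega(\log n/\log\log n)$ machines.

For a job in class $i$, take the $\Lambda=Dn+1$ placements whose offset from the start of its window is a multiple of $\lambda_i/n$. Give each the value $1/(\Lambda+1)$. A time is interior to at most $n$ of them, so each class has load less than $1/D$. The left side of (3) is at most $\frac1{\Lambda+1}+\frac{\Lambda}{\Lambda+1}=1$. The value of the solution is $n\Lambda/(\Lambda+1)>n-1$. □

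Next we show that the number of machines must at least double, for every $k$ and whatever cost is allowed. The argument is a simple self-composition and may be folklore.

**Theorem 5** *For every fixed $k$, with identical machines and one window per job, it is NP-hard to distinguish instances feasible on $k$ machines from instances that need $2k$ machines.*

**Proof:** Let $G$ be a single-machine instance with $n$ jobs, integer data, and windows in $[0,H]$. Deciding its feasibility is NP-hard even when $H$ is polynomially bounded [9].

We claim that if $G$ is infeasible, then however its jobs are placed in their windows, two of them overlap for time at least $1/n$. Suppose otherwise. Order the jobs by start time and delay the $i$th by $(i-1)/n$. This removes all overlaps, and every deadline is exceeded by less than 1. Now start each job as early as possible in the same order. All completion times become integers, so all deadlines are met. This is a contradiction.

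Let $G_1=G$. To obtain $G_{r+1}$, take $G$, divide $[0,H]$ into tiles of length $1/(2n)$, and put a scaled copy of $G_r$ in every tile. For fixed $k$, the instance $G_k$ has polynomial size and can be scaled to have integer data.

If $G$ is feasible, then $G_k$ fits on $k$ machines. If not, then in any schedule of $G_{r+1}$, two jobs of the outer copy of $G$ both cover an entire tile. By induction the copy of $G_r$ in that tile has load at least $2r$, so the total load is at least $2r+2$. □

For soft windows on identical machines, the gap between $2k$ and $O(k^2)$ remains open.

## A Implementing the Algorithm in Polynomial Time

We may assume that the input has $m\le n$, since further machines are useless. We first justify the Note in Section 2 by a variant of the discretization in [7].

The window endpoints divide the time line into *gaps*. Divide each bounded gap into $n$ equal *cells*, and call the endpoints of the cells *grid points*. A *candidate* is a placement with at least one endpoint on the grid. There are $O(qn^2N)$ candidates.

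**Theorem 6** *Every schedule with $m$ machines of each type can be changed into a schedule of candidates with at most $3m$ machines of each type, without increasing the cost.*

**Proof:** Suppose the interval of job $j$ has no grid point in its interior. Then it lies in one cell. Move it to the start of the $j$th cell of the same gap. Every window that contained it contains the whole gap. Different jobs receive different cells, so these jobs need one machine of each type.

Slide each other job to the left until one of its endpoints is on the grid. It stays within the union of the cells that it originally overlapped. Every window that contained it contains this union. If the job now overlaps a cell, then its original interval had an endpoint of that cell in its interior. For each type, at most $2m$ jobs have this property. So $2m+1\le3m$ machines of each type suffice. □

The load constraints need to be imposed at only one time between each two consecutive candidate endpoints. Hence (LP1) has polynomial size, with $M=(qN)^{O(1)}$ load constraints.

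It remains to treat the case $k>\log_2N$ of Theorem 3. Solve (LP1). For each job, keep only the placements inside its smallest window with $x(W)\ge1/2$, and rescale. This gives a fractional schedule of load at most $2m$ on each type.

Raghavan's derandomization of randomized rounding [14] selects one of these placements for each job in polynomial time. The load on each type is at most $2\beta m$, for any $\beta>e$ with $M(e/\beta)^{2\beta m}<1$. We can take $\beta=O(1+(\log M)/m)$, which gives $O(m+\log M)=O(k)$ machines of each type. This schedule misses no window with $\delta(W)\le1/2$, so Theorem 2 applies and yields cost at most $\mathtt{OPT}$.
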